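# Counting the Steps of Q-Learning, with and without a Map

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must find a goal in an unknown state space that is finite, deterministic, strongly connected, fully observable, and free of duplicate actions. Koenig and Simmons showed that no uninformed algorithm has a smaller big-O worst-case complexity for this task than zero-initialized 1-step Q-learning with a unit penalty per step. They also showed that an algorithm with a map dominates Q-learning under equal tie-breaking, sometimes by more than a constant factor. We give short, self-contained proofs of both results for every discount factor in $(0,1]$. The cubic upper bound for Q-learning comes from one injection between the steps of a run, without a potential function. The advantage of the map comes from a domain whose steps can be counted without working out the agent's trajectory.

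## Introduction

Suppose that an agent can discover where an action leads only by executing it. Q-learning [Watkins, 1989] lets such an agent search for a goal while storing one number per action. How many steps could it save by storing a map as well?

[Koenig and Simmons, 1993b] gives two answers for state spaces with $n$ states. In the worst case over all domains, a map saves at most a constant factor, because Q-learning needs $O(n^3)$ steps and every uninformed algorithm can be forced to take $\Omega(n^3)$. In particular domains, however, a map reduces a cubic number of steps to a quadratic one. The two substantial ingredients, the upper bound and the separation, are deferred there to [Koenig and Simmons, 1992]. We give simpler proofs of both.

The known proof of the upper bound (see also [Koenig and Simmons, 1993a; 1996a]), which we describe from memory, uses a potential function. It first shows that the Q-values remain consistent and admissible and change monotonically. It then proves an inequality that links the number of steps, the sum of all Q-values, the value of the current state, and the number of steps that leave the state unchanged. We use the same local fact, that an update copies a value from the next state, but turn it into an injection: a repeated action is matched with the step that followed its previous execution. For this bound we need neither the potential nor consistency nor monotonicity.

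For the separation, we attach a one-way corridor to a complete graph. We recall a complete graph with an attached path as a hard example in [Koenig and Simmons, 1996b], verified by listing the states traversed. Our corridor makes such a list unnecessary, since it forces one value upward whatever the agent does elsewhere. We then use an idea that appears in the lower bounds for LRTA* of [Sturtevant and Bulitko, 2016]: a large value forces large values nearby, and these can be built up only in small increments.

The remaining ingredients are due to Koenig and Simmons: the admissibility bound, the reduction of discounting to the undiscounted case, the domain for the universal lower bound, and the $Q_{map}$-learning algorithm. We prove everything that we use.

## Notation and Assumptions

A **domain** has $n\ge 2$ states, a start state, and at least one goal state. Each state $s$ has a finite set $A(s)$ of actions, and actions at different states are regarded as different. An action $a$ always leads to the same state $succ(a)$. Every state is reachable from every other. The agent observes its current state, the actions available there, and whether the state is a goal.

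Let $m$ be the total number of actions. No two actions at one state have the same successor, so $m\le n^2$. We allow **loops**, that is, actions that leave the state unchanged.

A **step** is one execution of an action, and an action is **explored** once it has been executed. An **uninformed** algorithm has no information about the successors of unexplored actions. Its **worst-case complexity** is the largest number of steps that it takes to reach a goal, over all domains with $n$ states and all ways of resolving ties or random choices. One algorithm **dominates** another if, with ties broken alike, it never takes more steps and sometimes takes fewer.

## Q-Learning

Fix $\gamma\in(0,1]$. Q-learning starts with all Q-values equal to zero. In each non-goal state it executes an action $a$ of largest Q-value and sets

$$Q(a):=-1+\gamma\max_{b\in A(succ(a))}Q(b).$$

The sequence $f(0)=0$, $f(j+1)=-1+\gamma f(j)$ is strictly decreasing, since $f(j)-f(j+1)=\gamma^j$. By induction on the steps, $Q(a)=f(c(a))$ for the integer **counters** $c(a)$ of Figure 1, and the two algorithms make the same choices. We therefore work with counters. An action is unexplored exactly when its counter is zero.

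```
All counters start at 0. Write u(s) for the smallest counter at s.
While the current state s is not a goal:
    execute an action a in A(s) with c(a) = u(s);
    compute 1 + u(succ(a)) and write it into c(a).
```

Figure 1: Q-learning in terms of counters

The **level** of a step is the counter of its action just before the step. We show that there are few levels and that each contributes few steps.

**Every level is less than $n$.** Let $d(s)\le n-1$ be the distance from $s$ to a nearest goal. We show by induction on $d(s)$ that $u(s)\le d(s)$ at all times. Counters at goals stay zero. Any other state $s$ has an action to a state $s'$ with $d(s')=d(s)-1$. The counter of that action is either zero or one more than some earlier value of $u(s')$, so it is at most $d(s)$.

**Each level contributes at most $2m$ steps.** Take any finite initial part of a run, and let $T_j$ be the number of its steps of level at most $j$, with $T_{-1}=0$. We claim that

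$$T_j\le T_{j-1}+2m\qquad(j\ge 0).\tag{1}$$

Among the steps of level at most $j$, set aside those that execute an action for the first time and those that execute a loop at level exactly $j$. There are at most $m$ of each kind. For the second kind, this holds because every execution of a loop raises its counter by exactly one.

Consider a remaining step, with action $a$ and level $x\le j$. The number $x$ was written by the previous execution of $a$, say at step $t$. *Map the step to step $t+1$.* This map is injective, because the original step can be recovered as the next execution of the action of step $t$. There are two cases:

- If $a$ is not a loop, step $t$ leaves the counters at $succ(a)$ unchanged, so step $t+1$ has level $x-1$.
- If $a$ is a loop, then $x<j$. At step $t+1$ the action $a$ is available with counter $x$, so that step has level at most $x$.

In both cases the image has level at most $j-1$, which proves (1).

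Thus every finite initial part of a run has $T_{n-1}\le 2mn$ steps. Q-learning therefore stops, necessarily at a goal, after at most

$$2mn\le 2n^3\tag{2}$$

steps. The bound $2mn$ remains valid if duplicate actions are allowed.

## Worst-Case Complexity with and without a Map

The matching lower bound is that of [Koenig and Simmons, 1993b]. Take states $1,\dots,n$, with start $1$ and goal $n$. Each state $i<n$ has $i$ actions, which lead to $1,\dots,i-1$ and $i+1$. State $n$ has one action, which leads to $1$.

Given an uninformed algorithm, fix its ties and random choices. Assign successors to actions as they are explored, so that at each state $i<n$ the action to $i+1$ is explored last. These answers are consistent with one fixed domain of the form above.

Between its first arrivals at $i$ and at $i+1$, the agent must execute all $i$ actions at $i$. Taking the action to $j<i$ and returning to $i$ costs at least $1+i-j$ steps, and moving on to $i+1$ costs one step. The agent therefore needs at least

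$$\sum_{i=1}^{n-1}(1+2+\dots+i)=\frac{n^3-n}{6}$$

steps. Together with (2), this proves the first theorem.

**Theorem 1** *Under the assumptions above, Q-learning reaches a goal within $2n^3$ steps for every $\gamma\in(0,1]$ and every tie-breaking rule, and every uninformed algorithm has worst-case complexity at least $(n^3-n)/6$. Hence none has a smaller big-O worst-case complexity than Q-learning.*

We turn to domination. Divide a run of Q-learning into **rounds**, each ending with the execution of an unexplored action. The step that enters a goal is of this kind, so the rounds cover the run. In a round, the agent follows explored actions from a state $v$ to a state $w$, and then explores an action at $w$.

The **$Q_{map}$-learning algorithm** records the successors of explored actions. At the start of a round, it simulates Q-learning on this map to determine $w$ and the action to be explored. It then follows a shortest path of explored actions to $w$, executes that action, and completes the simulated update. This algorithm is uninformed. With the same tie-breaking it has the same rounds as Q-learning, and none of them is longer.

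It remains to find a domain in which the saving is large. Let $n=2k+1$ with $k\ge2$, let $K=\{1,\dots,k\}$, and define the actions by Figure 2. The domain is strongly connected because it contains the cycle $1,2,\dots,n,1$.

| State | Successors |
|---|---|
| $i<k$ | all other states of $K$ |
| $k$ | all other states of $K$, and $k+1$ |
| $k<i<2k$ | $i+1$ |
| $2k$ (the **hub**) | all states of $K$, and $n$ |
| $n$ | $1$ |

Figure 2: A complete graph with a one-way corridor (start $1$, goal $n$)

For $1\le i\le k$, let $e_i$ be the action from $2k-i$ to $2k-i+1$. The only exit from $K$ is $e_k$. Once the agent takes it, it must execute $e_k,\dots,e_1$ and arrive at the hub. We call this a **pass**.

**Q-learning can need cubic time.** Break ties so that the action to the goal is the last one explored at the hub, and otherwise arbitrarily. The hub sends the agent back to $K$ exactly $k$ times, so there are $k+1$ passes.

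For $1\le i\le k$, pass $i$ writes at least $i$ on $e_i$. This is clear for $i=1$. For $i>1$, the only action after $e_i$ is $e_{i-1}$, whose counter was last written in pass $i-1$, so the claim follows by induction. The last pass therefore begins by choosing $e_k$ with a counter of at least $k$. At that moment $u(k)\ge k$.

Next, counters never decrease. Indeed, an update of $a$ replaces zero, or an earlier value of $1+u(succ(a))$, by the current value of that expression, so no update can cause the first decrease. It follows that $c(a)\le 1+u(succ(a))$ always holds. Since $K$ is complete, at all times

$$|u(v)-u(w)|\le1\qquad\text{for }v,w\in K.\tag{3}$$

We use (3) twice. When the last pass begins, each of the $k(k-1)$ actions inside $K$ has a counter of at least $k-1$. On the other hand, executing such an action from $v$ to $w$ changes its counter from $u(v)$ to $1+u(w)$, an increase of at most two. Each of these actions has thus been executed at least $(k-1)/2$ times. Adding the steps in the passes and at the hub gives a total of at least

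$$\frac{k(k-1)^2}{2}+(k+1)^2\;\ge\;\frac{k^3-k}{2}\;=\;\frac{(n-3)(n^2-1)}{16}.$$

**$Q_{map}$-learning needs at most quadratic time.** Let ties be broken in any way. Consider a round that starts at $v$ and explores an action at $w$.

If $v,w\in K$, the round takes at most two steps. For if $v$ has an unexplored action, then $w=v$. If it has none, then every other state of $K$ is one explored action away. There are at most $k^2$ such rounds, since the states of $K$ have $k(k-1)+1$ actions in all.

At most $2k$ rounds have $w\notin K$, since the non-goal states outside $K$ have $2k$ actions. At most $k$ rounds have $v\notin K$, since each follows the exploration of one of $e_1,\dots,e_k$. Every round takes at most $n$ steps, so the total is at most

$$2k^2+3kn\le 2n^2.$$

The ratio between the two bounds grows linearly in $n$, which proves the second theorem.

**Theorem 2** *Under the assumptions above, for every $\gamma\in(0,1]$, the uninformed algorithm $Q_{map}$-learning dominates Q-learning. For every odd $n\ge5$ there is a domain with $n$ states in which Q-learning takes at least $(n-3)(n^2-1)/16$ steps under some tie-breaking rule, while $Q_{map}$-learning takes at most $2n^2$ steps under every rule.*

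## Conclusion

Both theorems of [Koenig and Simmons, 1993b], including the cubic versus quadratic separation, follow from short counts. Q-learning is fast because, apart from at most $2m$ exceptions, its steps of level at most $j$ inject into those of level less than $j$. It can be slower than an agent with a map because one large counter forces it to raise quadratically many others in small increments.

Our two lower bounds equal the expressions in the original figure captions. For $Q_{map}$-learning, our domain gives the constant $2$, where the original example has leading constant $3/8$. Neither of the original theorems depends on this constant, and we have not tried to reduce it.
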